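\documentclass[11pt,reqno,tbtags]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{deff}{Definition}
\newcommand{\fa}{\mathscr F}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\real}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\bigo}{\mathcal O}
\newcommand{\mk}{\mathcal M_K}

\title{\textsc{The dimension of limit laws of stochastic approximation algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limit of a one-dimensional stochastic approximation algorithm in an interval where the drift
vanishes and, under a rate condition, its rescaled limit at a slowly attracting point. Suppose that the
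conditional standard deviations of the scaled errors are asymptotically positive and within a factor $K$
of each other. We prove that the limit law charges no set of Hausdorff dimension below $1-k^2$, where
$k=(K-1)/(K+1)$. Examples show that the term $k^2$ is optimal up to a factor $\pi/2$ as $K\to1$. As
$K\to\infty$, the least possible dimension is asymptotic to $c_*\ln K/K$, with an explicit constant
$c_*\approx1.04$. The corresponding asymptotics are found for a P\'olya urn with bounded adaptive
reinforcement.
\end{abstract}

\tableofcontents

\section{Introduction and preliminaries}\label{prel}
This paper takes up two points left open by Renlund \cite{Ren11}. Both concern the law of a limit, for
the following class of processes from \cite{Ren10,Ren11}. We write $\ex_n$ and $\pr_n$ for conditioning
on $\fa_n$.

\begin{deff}\label{def}
A process $\{X_n\}$ in $[0,1]$, adapted to $\{\fa_n\}$, is a stochastic approximation algorithm if
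\[ X_{n+1}-X_n=\gamma_{n+1}[f(X_n)+U_{n+1}], \]
where $\gamma_n$ and $U_n$ are adapted and, for some positive constants $c_l,c_u,C_0$,
\[ c_l\le n\gamma_n\le c_u,\qquad |U_n|,\,|f(X_n)|\le C_0,\qquad
|\ex_n(\gamma_{n+1}U_{n+1})|\le C_0/n^2 . \]
\end{deff}

The first point arises when $f$ vanishes on an interval. If the errors do not degenerate, then
$\lim X_n$ has no atoms there \cite[Theorem 2]{Ren10}, and a footnote in \cite{Ren11} observes that
nothing more follows from this. The second point arises at a stable zero $p$ of $f$. Put
$\hat\gamma_n=-n\gamma_nf(X_{n-1})/(X_{n-1}-p)$. If $X_n\to p$ and
\begin{equation}\label{renl}
\hat\gamma_n-\alpha=\bigo(|X_n-p|+1/n)\quad\text{for some }\alpha\in(0,1/2),
\end{equation}
then $n^\alpha(X_n-p)$ converges a.s.\ \cite[Theorem 2]{Ren11}, but the limit law is not identified.
(We read $\hat\gamma_n$ as $\alpha$ if $X_{n-1}=p$.)

We ask how small a set these limit laws can charge. Definition \ref{def} does not require the scaled step
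lengths or the error variances to converge, and the answer depends on how much they oscillate. To treat
the two points together, define an event $\Omega_\alpha$ and a random variable $W$ as follows.
\begin{itemize}
\item For $\alpha=0$, assume that $f$ vanishes on an open interval $I$. Then $\Omega_0$ is the event
that $X_n$ converges to a point $W\in I$.
\item For $0<\alpha<1/2$, assume that $f(p)=0$. Then $\Omega_\alpha$ is the event that
$n^\alpha(X_n-p)$ has a finite limit $W$ and
\begin{equation}\label{rate}
\hat\gamma_n-\alpha=\bigo(n^{-\vartheta})\quad\text{for some }\vartheta>1/2-\alpha .
\end{equation}
\end{itemize}
For $\alpha>1/4$, condition (\ref{rate}) follows from (\ref{renl}). For smaller $\alpha$ it is an extra
restriction, but see Remark \ref{smooth}. Let $\hat U_n=n\gamma_nU_n$ and $v_n=\ex_n\hat U_{n+1}^2$. Our
assumption on the errors is that, for some $K\ge1$,
\begin{equation}\label{var}
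0<\limsup_n v_n\le K^2\liminf_n v_n\quad\text{a.s.\ on }\Omega_\alpha .
\end{equation}
For instance, this holds with $K=c_u/c_l$ whenever $\ex_nU_{n+1}^2$ has a positive limit.

Let $d_\alpha(K)$ be the infimum of the Hausdorff dimension $\dim E$, over all algorithms satisfying
(\ref{var}) and all Borel sets $E$ with $\pr(\Omega_\alpha\cap\{W\in E\})>0$. Throughout,
\[ k=\frac{K-1}{K+1}\qquad\text{and}\qquad c_*=z_0\sqrt{2/\pi}\approx1.043, \]
where $z_0\approx1.307$ is the maximum point of $D(z)=e^{-z^2/2}\int_0^ze^{y^2/2}\,dy$. We prove that for
every $\alpha\in[0,1/2)$,
\begin{align}
d_\alpha(K)&\ge 1-k^2 &&\text{for all }K\ge1,\label{main1}\\
d_\alpha(K)&\le 1-\big(2/\pi-o(1)\big)k^2 &&\text{as }K\to1,\label{main2}\\
d_\alpha(K)&=\frac{c_*}{K}\big(\ln K+\bigo(\ln\ln K)\big) &&\text{as }K\to\infty.\label{main3}
\end{align}
Since $d_\alpha$ is nonincreasing, it follows that $0<d_\alpha(K)<1$ for all $K>1$. For $\alpha=0$ our
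examples have independent fair signs as errors, and only the step lengths are adapted to the past.

The lower bounds are proved in Section \ref{lower}, where earlier work is also discussed. The examples
are constructed in Section \ref{upper}. Section \ref{note} shows that (\ref{main3}) is out of reach of
estimates on the mass of single intervals.

Our application is the following urn. It starts with at least one white and one black ball, and contains
$T_n$ balls after $n$ draws. Before the next draw, a number $a_n\in\{1,\dots,m\}$ is chosen, in any way
depending on the past. A ball is then drawn uniformly and returned with $a_n$ more of its color. The
fraction $X_n$ of white balls is a martingale, with
\begin{equation}\label{urn}
|X_{n+1}-X_n|\le\frac{a_n}{T_{n+1}},\qquad
\ex_n(X_{n+1}-X_n)^2=\frac{a_n^2X_n(1-X_n)}{T_{n+1}^2}.
\end{equation}
For constant $a_n$ its limit has a beta law, and for deterministic $a_n$ it has no atoms in $(0,1)$
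\cite{Pem90}. Let $d^{\,\rm urn}(m)$ be the infimum of $\dim E$ over all such urns and all Borel sets
$E\subset(0,1)$ charged by $\lim X_n$. We show that
\begin{equation}\label{main4}
d^{\,\rm urn}(m)\ge\frac{4\sqrt m}{(1+\sqrt m)^2}\ \text{ for all }m,\qquad
d^{\,\rm urn}(m)\sim\frac{c_*\ln m}{2\sqrt m}\ \text{ as }m\to\infty .
\end{equation}

\subsection{Lemmas}
We use two standard forms of the strong law for martingales. If the increments have bounded second
moments, the martingale is a.s.\ $o(n)$. If the $n$th increment is bounded by $Cn^{-1/2}$, it is a.s.\
$o(\ln n)$. We also use the usual covering bound: if $b>1$ and $E_J$ is covered by at most $b^{dJ+o(J)}$
intervals of length $b^{-J+o(J)}$, then $\dim\limsup_JE_J\le d$.

Let $H$ denote Shannon entropy. If $Z$ is integer valued, then Gibbs' inequality, with a two-sided
geometric law, gives
\begin{equation}\label{geom}
H(Z)\le\ln\frac{1+u}{1-u}+\ex|Z|\ln\frac1u,\qquad 0<u<1 .
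\end{equation}
For an integrable real variable $Z$ we use the averaged entropy at scale $\delta$ (see e.g.\ \cite{Var19}),
\[ \bar H(Z,\delta)=\int_0^1H\big(\lfloor Z/\delta+\theta\rfloor\big)\,d\theta . \]
It satisfies $\bar H(x+hZ,h\delta)=\bar H(Z,\delta)$ for $x\in\real$ and $h>0$. Since
$\int_0^1|\lfloor x+\theta\rfloor|\,d\theta=|x|$,
\begin{equation}\label{coarse}
\bar H(Z,\delta)\le\ln\frac{1+u}{1-u}+\frac{\ex|Z|}{\delta}\ln\frac1u .
\end{equation}

Let $\mk$ be the set of laws of the variables $M=\int_0^1\sigma_t\,dB_t$, where $B$ is a Brownian motion
in some filtration and $\sigma$ is progressively measurable with values in $[1,K]$. Note that
$\ex|M|\le K$.

\begin{lemma}\label{gir}
If the law of $M$ is in $\mk$ and $0<\delta\le1/2$, then
\[ \bar H(M,\delta)\ge(1-k^2)\ln(1/\delta)-C, \]
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
We trade the variable volatility for a drift, by a device of Eldan, Mikulincer and Zhai \cite{EMZ20}.
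Let $\lambda=(K+1)/2$, so that $|\sigma_t-\lambda|\le k\lambda$, and put
\[ u_t=\int_0^t\frac{\sigma_s-\lambda}{1-s}\,dB_s,\qquad Z_t=\lambda B_t+\int_0^tu_s\,ds,\qquad t<1 . \]
Then $\ex u_t^2\le k^2\lambda^2/(1-t)$, and integration by parts gives
$Z_t=\int_0^t\sigma_s\,dB_s-(1-t)u_t$. Fix $t=1-\delta^2$ and write $Z=Z_t$. We get
$\ex|M-Z|\le K\delta+k\lambda\delta\le2K\delta$.

A Brownian motion with an added adapted drift $g$ has relative entropy at most $\frac12\ex\int g_s^2\,ds$
with respect to Wiener measure \cite[Proposition 1]{Leh13}. So the relative entropy of $Z$ with respect to
$\mathrm N(0,\lambda^2t)$ is at most
\[ \frac1{2\lambda^2}\int_0^t\ex u_s^2\,ds\le k^2\ln(1/\delta). \]
This normal density is bounded by $1$, so $Z$ has differential entropy at least $-k^2\ln(1/\delta)$. By
Jensen's inequality, $H(\lfloor Z/\delta+\theta\rfloor)\ge(1-k^2)\ln(1/\delta)$ for every $\theta$.
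Finally, $\lfloor Z/\delta+\theta\rfloor-\lfloor M/\delta+\theta\rfloor$ has absolute mean at most $2K+1$,
and hence bounded entropy by (\ref{geom}). Subadditivity of $H$ finishes the proof.
\end{proof}

The constant $c_*$ comes from a function that serves in both the lower and the upper bound. We have
$D'=1-zD$, $D(0)=0$ and $D(\infty)=0$. At a positive critical point $D''=-D<0$, so $z_0$ is the only one.
Thus $z_0D(z_0)=1$ and $0\le D'\le1$ on $[0,z_0]$; in particular $z_0\ge1$. Put
\[ G(z)=\exp\Big(-\frac{(|z|-z_0)_+^2}{2K^2}\Big), \]
and let $V$ be the even function with $V(0)=0$, $V'=D$ on $[0,z_0]$ and $V'=G/z_0$ on $[z_0,\infty)$.
Then $V''$ is Lipschitz, nonnegative on $[-z_0,z_0]$ and nonpositive elsewhere. Also $V(1)\le1/2$ and
$V(\infty)=V(z_0)+K/c_*$. Define
\begin{equation}\label{beta}
\beta=\frac1{V(\infty)}=\frac{c_*}K+\bigo(K^{-2}),\qquad \phi=1-\beta V .
\end{equation}

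\begin{lemma}\label{vl}
Let $K\ge2$. Put $\sigma^*(z)=1$ for $|z|\le z_0$ and $\sigma^*(z)=K$ otherwise.
\begin{itemize}
\item[(i)] For $\sigma\in[1,K]$ we have $\sigma^2V''(z)+zV'(z)\ge G(z)$, with equality for
$\sigma=\sigma^*(z)$. Moreover, $|\sigma^*(z)^2V''(z)|\le K$ and $0<\phi\le G\le1$.
\item[(ii)] If the law of $M$ is in $\mk$, then $\pr(|M-y|\le\delta)\le(e\delta)^\beta$ for all $y\in\real$
and $\delta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The sign of $V''$ shows that $\sigma^*$ is a minimizer. On $[0,z_0]$ we have $V''+zV'=D'+zD=1$. For
$z\ge z_0$ we have $K^2V''=-(z-z_0)V'$, so $K^2V''+zV'=z_0V'=G$ and $K^2|V''|\le K$. For such $z$, also
\[ \phi(z)=\frac\beta{z_0}\int_0^\infty e^{-(z-z_0+y)^2/2K^2}\,dy\le\frac{\beta K}{c_*}G(z)\le G(z). \]

(ii) Let $u(s,x)=s^{-\beta/2}\phi(z)$ with $z=(x-y)/\sqrt s$. By (i),
\[ -u_s+\tfrac12\sigma^2u_{xx}=\tfrac12\beta s^{-1-\beta/2}\big(\phi-\sigma^2V''-zV'\big)\le0 . \]
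So $u(1+\delta^2-t,\int_0^t\sigma_s\,dB_s)$ is a supermartingale, which gives
$\delta^{-\beta}\phi(1)\pr(|M-y|\le\delta)\le1$. Since $\beta<1$, we have
$\phi(1)\ge1-\beta/2\ge e^{-\beta}$.
\end{proof}

The last lemma is proved by the classical blocking method for lacunary series; compare \cite{Phi75}.

\begin{lemma}\label{lac}
Let $1<b<2$, $0<\eta<1$ and $\Sigma_J(x)=\sum_{j=1}^J\cos(b^jx)$. For all sufficiently small $a>0$,
\[ \dim\{x:\Sigma_J(x)\ge aJ\text{ for all large }J\}\le1-(1-\eta)a^2/\ln b . \]
\end{lemma}

\begin{proof}
Let $I$ be a bounded interval. Take an integrable $\chi\ge\mathbf 1_I$ whose Fourier transform vanishes
outside $(-\frac{b-1}2,\frac{b-1}2)$, for example a rescaled Fej\'er kernel. Fix $\eta'>0$ and integers
$L\ge g$ with $(b-1)b^g\ge8$.

Let $P=\sum_{j=j_0}^{j_1}\cos(b^jx)$ be a block of $l\le L$ terms. If $u>0$ is small in terms of $L$ and
$\eta'$, then
\[ e^{uP}\le1+uP+(1+\eta')u^2P^2/2 . \]
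The right side has constant term $1+(1+\eta')u^2l/4$. Its other frequencies lie between $(b-1)b^{j_0}$ and
$2b^{j_1}$ in absolute value.

Multiply these bounds over blocks separated by gaps of at least $g$ indices. The largest frequencies of
all blocks before the one starting at $j_0$ add up to at most $4b^{j_0-g}\le\frac12(b-1)b^{j_0}$. So only
the product of the constant terms survives integration against $\chi$. If $\Sigma$ is the sum of these
blocks and has $N$ terms, then
\[ \int e^{u\Sigma}\chi\,dx\le\|\chi\|_1e^{(1+\eta')u^2N/4}. \]

Now split $\Sigma_J$ into alternating blocks of lengths $L$ and $g$. The blocks of length $g$ contain at
most $Jg/L$ terms. Apply H\"older's inequality to the two families, with exponents $1+\eta'$ and
$1+1/\eta'$. Taking first $\eta'$ small and then $L$ large, we obtain
\[ \int_Ie^{u\Sigma_J}\,dx\le\|\chi\|_1e^{(1+\eta)u^2J/4}\qquad\text{for }0<u\le u_0(b,\eta). \]
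Take $u=2a$. On an interval of length $b^{-J}$, the oscillation of $\Sigma_J$ is bounded uniformly in $J$.
So on any bounded set, $\{\Sigma_J\ge aJ\}$ is covered by $\bigo(b^Je^{-(1-\eta)a^2J})$ such intervals.
The covering bound applies.
\end{proof}

\section{A lower bound}\label{lower}
Fabes and Kenig \cite{FK81} showed that a uniformly elliptic diffusion can have a singular law at a fixed
time. The quantitative results known to us bound the mass of a single small interval, see
\cite{Ale13,GPZ14,AZ16}. The best exponent in such a bound is the anomalous exponent of Barenblatt's
equation \cite{KPV91,AT10,AZ16}, and it is a lower bound for the dimension. Lemma \ref{vl}(ii) is an
explicit estimate of this kind. The best exponent falls below $1$ linearly in $K-1$ \cite{AV94}, and it is
asymptotic to $c_*/K$ for large $K$ (Section \ref{note}). The theorem below makes the loss quadratic in
the first regime and gains a factor $\ln K$ in the second.

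Its first bound has the same form as the bound $1-k^2$ of Prause and Smirnov \cite{PS11} for
quasisymmetric maps, although the proofs are unrelated. To pass from entropy to dimension we adapt the
local entropy averages of \cite{HS12}.

Fix $\alpha\in[0,1/2)$. By \emph{weights} we mean positive numbers $w_n$ such that $n^{1-\alpha}w_n$ has a
positive finite limit. Put
\begin{equation}\label{weights}
s_n=\sum_{l>n}w_l^2,\qquad r_n=\sqrt{s_n},\qquad \rho_n^2=1-\frac{s_{n+1}}{s_n}\sim\frac{1-2\alpha}n .
\end{equation}

\begin{theorem}\label{low}
Suppose that $\{Y_n,n\ge N\}$ is adapted and
\[ Y_{n+1}-Y_n=w_{n+1}\xi_{n+1}+e_{n+1}, \]
where $\xi_n$ is adapted and, for some positive constants $C$ and $\eta_0$,
\begin{equation}\label{cond}
\ex_n\xi_{n+1}=0,\quad 1\le\ex_n\xi_{n+1}^2\le K^2,\quad|\xi_n|\le C,\quad
|e_n|\le Cn^{\alpha-3/2-\eta_0}.
\end{equation}
Then $Y=\lim Y_n$ exists a.s., and every Borel set $E$ with $\pr(Y\in E)>0$ satisfies
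\begin{equation}\label{b1}
\dim E\ge1-k^2 .
\end{equation}
Moreover, there are absolute constants $K_1,C_1$ such that for $K\ge K_1$,
\begin{equation}\label{b2}
\dim E\ge\frac{c_*}K\big(\ln K-2\ln\ln K-C_1\big).
\end{equation}
\end{theorem}

\begin{proof}
We have $\sum_{l>n}|e_l|=\bigo(n^{-\eta_0}r_n)$. So $Y$ exists and $\ex|Y-Y_n|=\bigo(r_n)$. The rest of
the proof has three parts.

\medskip\noindent\textbf{Part 1.} We claim that the conditional law of $(Y-Y_n)/r_n$ given $\fa_n$ is
a.s.\ within distance $o(1)$ of $\mk$ in the bounded Lipschitz metric, where $o(1)$ is deterministic.

The terms $e_l$ may be dropped. Under a regular conditional law given $\fa_n$, the sequence
$(\xi_l)_{l>n}$ satisfies the first three conditions of (\ref{cond}) in its own filtration. So let such a
sequence be given for each $n$ in an infinite set. It suffices to find a subsequence along which
$r_n^{-1}\sum_{l>n}w_l\xi_l$ converges in law to a member of $\mk$.

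Consider the martingales
\[ M^n_t=r_n^{-1}\sum_{l>n,\ s_l\ge(1-t)s_n}w_l\xi_l,\qquad0\le t\le1 . \]
Their jumps tend to zero uniformly. On any interval $[s,t]$, the predictable bracket
$\langle M^n\rangle$ increases by an amount between $t-s-o(1)$ and $K^2(t-s)+o(1)$, uniformly. So the
brackets are tight with continuous limit points, and this implies tightness of the martingales
\cite[Theorem VI.4.13]{JS03}. Along a subsequence, $(M^n,\langle M^n\rangle)$ converges in law to a
continuous pair $(M,A)$ with $t-s\le A_t-A_s\le K^2(t-s)$. The fourth moments of $M^n_t$ are bounded, so
$M$ and $M^2-A$ are martingales. By L\'evy's theorem, $M=\int\sqrt{A'}\,dB$ for a Brownian motion $B$.
This proves the claim.

\medskip\noindent\textbf{Part 2.} Suppose that $b=\Lambda/\delta\ge2$ is an integer, and that
\begin{equation}\label{hyp}
\bar H(M,\delta)-\bar H(M,\Lambda)\ge H_0\quad\text{whenever the law of $M$ is in }\mk .
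\end{equation}
We show that $\dim E\ge H_0/\ln b$.

Let $\mu$ be the law of $Y$. For $\theta\in[0,1)$ and $j\ge0$, partition $\real$ into the cells
$\theta+b^{-j}[i,i+1)$, $i\in\zz$, and let $I_j^\theta(y)$ be the cell containing $y$. Fix $\eta\in(0,1)$
and define, reading $0/0$ as $1/b$,
\[ q_j^\theta(y)=(1-\eta)\frac{\mu(I_{j+1}^\theta(y))}{\mu(I_j^\theta(y))}+\frac\eta b,\qquad
g_j(y)=-\int_0^1\ln q_j^\theta(y)\,d\theta . \]
Then $0\le g_j\le\ln(b/\eta)$. Two points $y,y'$ lie in different cells of generation $j+1$ for a set of
$\theta$ of measure at most $b^{j+1}|y-y'|$. Hence $g_j$ has Lipschitz constant $\bigo(b^j)$.

On the $b$ children of any cell of generation $j$, the values of $q_j^\theta$ form a probability vector.
By Gibbs' inequality, any integrable $Z$ therefore satisfies
\[ \ex g_j(Z)\ge\bar H(Z,b^{-j-1})-\bar H(Z,b^{-j}). \]
In particular, (\ref{hyp}) gives $\ex g_j(x+b^{-j}M/\Lambda)\ge H_0$ for all $x\in\real$. Let $n_j$ be the
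first $n\ge N$ with $r_n\le b^{-j}/\Lambda$, so that $r_{n_j}\sim b^{-j}/\Lambda$. Part 1 and the
Lipschitz bound yield
\begin{equation}\label{condent}
\ex_{n_j}g_j(Y)\ge H_0-o(1).
\end{equation}

The variables $\zeta_j=g_j(Y)-\ex_{n_j}g_j(Y)$ are uniformly bounded, and $\zeta_j$ is orthogonal to
$\fa_{n_j}$. So for $i\le j$,
\[ |\ex\zeta_i\zeta_j|=\big|\ex\big[(g_i(Y)-g_i(Y_{n_j}))\zeta_j\big]\big|=\bigo(b^{i-j}). \]
Thus $\ex(\sum_{j<J}\zeta_j)^2=\bigo(J)$. Chebyshev's inequality and Borel--Cantelli along the squares,
together with boundedness, give $\sum_{j<J}\zeta_j=o(J)$ a.s. By (\ref{condent}) and telescoping, a.s.
\begin{equation}\label{tele}
H_0J-o(J)\le\sum_{j<J}g_j(Y)\le-J\ln(1-\eta)-\int_0^1\ln\mu(I_J^\theta(Y))\,d\theta .
\end{equation}

The interval $I_J=[Y-b^{-J},Y+b^{-J}]$ is covered by $I_J^\theta(Y)$ and its two neighbors. Summing over
cells gives $\ex[\mu(I_J)/\mu(I_J^\theta(Y))]\le3$ for every $\theta$. By the inequalities of Jensen and
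Markov, and Borel--Cantelli, a.s.
\[ \int_0^1\ln\frac{\mu(I_J)}{\mu(I_J^\theta(Y))}\,d\theta\le2\ln J\quad\text{for all large }J . \]
Combine this with (\ref{tele}) and let $\eta\to0$. The lower local dimension of $\mu$ is then at least
$H_0/\ln b$ at $\mu$-almost every point. The mass distribution principle gives $\dim E\ge H_0/\ln b$.

\medskip\noindent\textbf{Part 3.} First take $\Lambda=1$ and $\delta=1/b$. By Lemma \ref{gir} and
(\ref{coarse}), condition (\ref{hyp}) holds with $H_0=(1-k^2)\ln b-\bigo(1)$. Letting $b\to\infty$ proves
(\ref{b1}).

Now let $K$ be large, and take $\Lambda=\lceil K^3\rceil$ and $1/\delta=\lceil e^{(\ln K)^2}\rceil$. By
Lemma \ref{vl}(ii), $M$ lies in any given interval of length $\delta$ with probability at most $1-q$, where
\[ q=1-(e\delta)^\beta=\beta(\ln K)^2\big(1+\bigo(1/\ln K)\big)<1/2 . \]
A discrete law with all atoms at most $1-q$ has entropy at least $q\ln(1/q)$. Indeed, if its largest atom
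is at least $1/2$, merge all the others; otherwise the entropy is at least $\ln2$. Hence
\[ \bar H(M,\delta)\ge q\ln(1/q)=q\big(\ln K-2\ln\ln K+\bigo(1)\big). \]
By (\ref{coarse}) with $u=K^{-2}$, we have $\bar H(M,\Lambda)=\bigo(K^{-2}\ln K)$. Since
$\ln b=(\ln K)^2(1+\bigo(1/\ln K))$, Part 2 and (\ref{beta}) give (\ref{b2}).
\end{proof}

\subsection{Applications to stochastic approximation algorithms}\label{appsa}
The following gives (\ref{main1}) and the lower bound in (\ref{main3}).

\begin{corr}\label{sa}
Let $\alpha\in[0,1/2)$, and let $\{X_n\}$ be a stochastic approximation algorithm satisfying (\ref{var}).
Then every Borel set $E$ with $\pr(\Omega_\alpha\cap\{W\in E\})>0$ satisfies (\ref{b1}), and also
(\ref{b2}) if $K\ge K_1$.
\end{corr}

\begin{proof}
Take $p=0$ if $\alpha=0$. Put
\begin{equation}\label{Y}
\Pi_n=\prod_{l=1}^n\Big(1-\frac\alpha l\Big)\sim\frac{n^{-\alpha}}{\Gamma(1-\alpha)},\qquad
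Y_n=\frac{X_n-p}{\Pi_n}.
\end{equation}
On $\Omega_\alpha$ we have $Y_n\to\Gamma(1-\alpha)W$. For any $c>0$ we can write
$Y_n-Y_{n-1}=w_n\xi_n+e_n$, with
\[ w_n=\frac c{n\Pi_n},\qquad \xi_n=\frac{\hat U_n-\ex_{n-1}\hat U_n}c, \]
\[ e_n=\frac{\ex_{n-1}\hat U_n+n\gamma_nf(X_{n-1})+\alpha(X_{n-1}-p)}{n\Pi_n}. \]
Here $\xi_n$ is bounded and $\ex_{n-1}\hat U_n=\bigo(1/n)$. On $\Omega_0$ we get $e_n=\bigo(n^{-2})$. For
$\alpha>0$, (\ref{rate}) gives $e_n=\bigo(n^{\alpha-2}+n^{-1-\vartheta})$ on $\Omega_\alpha$.

Fix $K'>K$. By (\ref{var}), for almost every outcome in $\Omega_\alpha$ there are a rational $c>0$ and an
integer $N$ such that
\[ 1\le\ex_{n-1}\xi_n^2\le K'^2\quad\text{and}\quad|e_n|\le n^{\alpha-3/2-1/N}\qquad\text{for all }n>N . \]
For fixed $c$ and $N$, modify the process after time $N$. Replace $\xi_n$ by an independent fair sign when
the first condition fails, and $e_n$ by $0$ when the second fails. Theorem \ref{low} applies, with $K'$,
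to each of these countably many modifications. Almost everywhere on $\Omega_\alpha$, one of them coincides
with $\{Y_n\}$. Now let $K'\downarrow K$.
\end{proof}

\begin{rem}\label{smooth}
Smoothness can replace (\ref{rate}). Suppose that $f$ is $C^3$ near $p$, that
$n\gamma_n=\gamma+\bigo(1/n)$ for a constant $\gamma$, and that $\alpha=-\gamma f'(p)\in(0,1/2)$. Near $p$
the function
\[ \Psi(x)=(x-p)\exp\int_p^x\Big(-\frac\alpha{\gamma f(y)}-\frac1{y-p}\Big)dy \]
is $C^2$, with $\Psi'(p)=1$ and $\gamma f\Psi'=-\alpha\Psi$. Extend it to a $C^2$ function on $[0,1]$. On
$\{X_n\to p\}$,
\[ \Psi(X_n)=(1-\alpha/n)\Psi(X_{n-1})+\Psi'(X_{n-1})\hat U_n/n+\bigo(n^{-2}). \]
The proof above, applied to $Y_n=\Psi(X_n)/\Pi_n$, gives the corollary with $\{X_n\to p\}$ in place of
$\Omega_\alpha$.
\end{rem}

\subsection{Applications to P\'olya urns with adaptive reinforcement}\label{appurn}
For the urn of Section \ref{prel} it pays to measure time by the number of balls. Fix an integer $L>m$.
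Let $n(j)$ be the first $n$ with $T_n\ge T_0+jL$, and put $X'_j=X_{n(j)}$. Between times $n(j)$ and
$n(j+1)$, the number of added balls lies between $L-m$ and $L+m$. By (\ref{urn}), $\{X_j'\}$ is a
stochastic approximation algorithm with $f\equiv0$ and $\gamma_j=1/j$. Since $a_n\le a_n^2\le ma_n$,
\[ \frac{L-m}{L^2}X_j'(1-X_j')-o(1)\le v_j\le\frac{m(L+m)}{L^2}X_j'(1-X_j')+o(1). \]
So (\ref{var}) holds with $I=(0,1)$ and $K^2=m(L+m)/(L-m)$. Let $L\to\infty$ in Corollary \ref{sa}. We
obtain its bounds with $K=\sqrt m$, which are the lower bounds in (\ref{main4}).

For example, if one or two balls are added at each draw, then no rule can make the limit charge a subset
of $(0,1)$ of dimension less than $0.97$.

\section{Two constructions}\label{upper}
Keeping a martingale near a given point by switching between the extreme volatilities is the strategy
behind the interval estimates cited in Section \ref{lower}. The point is eventually lost. Our first
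construction then finds a new point which takes few binary digits to describe. The main cost is to record
the scales at which the losses occur, and this produces the factor $\ln K$.

In order to include the urn, we allow a random clock. A \emph{controlled walk} starts from constants $Y_0$
and $s_0>0$. At time $n$ we choose an $\fa_n$-measurable $\sigma_n\in\{1,K\}$. The walk returns an
$\fa_n$-measurable $s_{n+1}\in(0,s_n)$ and an $\fa_{n+1}$-measurable $Y_{n+1}$ with $\ex_nY_{n+1}=Y_n$.
Put $r_n=\sqrt{s_n}$ and $\rho_n^2=1-s_{n+1}/s_n$. We require that for some constant $L$, whatever the
choices,
\begin{equation}\label{cw1}
\frac1L\le(n+1)\rho_n^2\le L,\qquad|Y_{n+1}-Y_n|\le L\rho_nr_n,
\end{equation}
\begin{equation}\label{cw2}
\left|\frac{\ex_n(Y_{n+1}-Y_n)^2}{\sigma_n^2(s_n-s_{n+1})}-1\right|\le K^{-2}.
\end{equation}
Then $Y=\lim Y_n$ exists a.s. The basic example, with $s_n$ as in (\ref{weights}) and independent fair
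signs $\varepsilon_n$, is
\begin{equation}\label{coin}
Y_0=0,\qquad Y_{n+1}=Y_n+w_{n+1}\sigma_n\varepsilon_{n+1}.
\end{equation}

\begin{theorem}\label{big}
There are absolute constants $K_2,C_2$ such that the following holds for $K\ge K_2$. There is a Borel set
$E$ with
\[ \dim E\le\frac{c_*}K\big(\ln K+2\ln\ln K+C_2\big) \]
such that every controlled walk has a choice of the $\sigma_n$ for which $Y\in E$ a.s.
\end{theorem}

\begin{proof}
Let $K$ be large and $A=\ln K$. Choose a deterministic $N$ such that $\rho_n^2\le1/2$,
$|Y_{n+1}-Y_n|\le r_n$ and $Kr_n\le1$ for $n\ge N$. For such $n$, define the integer $\ell(n)\ge0$ by
\[ Kr_n/2<h_n:=2^{-\ell(n)}\le Kr_n . \]
The grids $h_n\zz$ increase with $n$.

Use $\sigma_n=1$ before time $R_1=N$. Then alternate between two phases, for $i=1,2,\dots$
\begin{itemize}
\item \emph{Search.} From time $R_i$, use $\sigma_n=K$ until the first time $S_i\ge R_i$ at which $Y_n$ is
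within $r_n$ of $h_n\zz$. Let $y_i$ be a point of $h_{S_i}\zz$ nearest to $Y_{S_i}$.
\item \emph{Hold.} From time $S_i$, put $Z_n=(Y_n-y_i)/r_n$ and use $\sigma_n=\sigma^*(Z_n)$, until the
first time $R_{i+1}>S_i$ at which $|Z_n|\ge AK$.
\end{itemize}
We shall see that every search ends a.s. If a holding phase never ends, then $Y$ is a dyadic rational. We
put all dyadic rationals in $E$, and make the almost sure statements below on the event that all phases
end. With $y_0=0$, we have $y_i-y_{i-1}=m_i2^{-\ell(S_i)}$ for some integers $m_i$.

\medskip\noindent\textbf{Part 1: the $m_i$ are small.} Suppose that $R_i\le n<S_i$, and let $[x_-,x_+]$ be
the cell of $h_n\zz$ containing $Y_n$. During the search, each step is shorter than the distance to the
grid. So the walk stays in this cell up to time $S_i$.

The nonnegative process $(Y_l-x_-)(x_+-Y_l)$, $n\le l\le S_i$, starts from at most
$h_n^2/4\le K^2s_n/4$. By (\ref{cw2}), its conditional mean drops by at least $(K^2-1)(s_l-s_{l+1})$ at
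step $l$. Let $n'$ be the first time with $s_{n'}\le s_n/2$. Optional stopping gives
\[ \pr_n(S_i>n')\le\frac{K^2}{2(K^2-1)}\le\frac23 . \]
Also $s_{n'}\ge s_n/4$, so $\ell(n')\le\ell(n)+1$. By iteration, the search ends a.s., and
$g_i=\ell(S_i)-\ell(R_i)$ satisfies $\pr(g_i>j\mid\fa_{R_i})\le(2/3)^j$ for $j\ge0$. (Put $g_i=0$ if
$R_i=\infty$.) The strong law gives $\limsup_i\frac1i\sum_{j\le i}g_j\le3$.

For $i\ge2$ and $R=R_i$ we have $|Y_R-y_{i-1}|\le(AK+1)r_{R-1}\le4Ah_R$. The point $y_i$ lies in a closed
cell of $h_R\zz$ containing $Y_R$. So $|y_i-y_{i-1}|\le5Ah_R$, and $1+|m_i|\le6A\,2^{g_i}$. Hence a.s.
\begin{equation}\label{ms}
\prod_{j\le i}(1+|m_j|)\le(50A)^i\quad\text{for all large }i .
\end{equation}

\medskip\noindent\textbf{Part 2: there are few phases.} During a holding phase, $|Z_n|\le AK$ and
\[ Z_{n+1}=\frac{Z_n+(Y_{n+1}-Y_n)/r_n}{\sqrt{1-\rho_n^2}} . \]
By Taylor's formula, (\ref{cw2}) and Lemma \ref{vl}(i),
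\begin{align*}
\ex_nV(Z_{n+1})-V(Z_n)&\le\tfrac12\rho_n^2\big(\sigma_n^2V''+Z_nV'+K^{-2}|\sigma_n^2V''|\big)+\bigo(\rho_n^3)\\
&\le\tfrac12\rho_n^2(1+1/K)+\bigo(n^{-3/2}),
\end{align*}
where the derivatives are taken at $Z_n$ and the implied constants depend on $K$ and $L$.

Sum over all holding steps before time $S_i$. Each of the $i-1$ completed phases raises $V$ by at least
$V(AK)-1/2$. The martingale terms $V(Z_{n+1})-\ex_nV(Z_{n+1})$ are $\bigo(n^{-1/2})$, so they contribute
$o(\ln S_i)$. Finally, $\frac12\sum_{l<n}\rho_l^2=\ell(n)\ln2+\bigo(1)$, and this is of exact order $\ln n$
by (\ref{cw1}). It follows that a.s., for all large $i$,
\begin{equation}\label{few}
i\le\theta\,\ell(S_i),\qquad\text{where }\theta=\frac{(1+1/K)\ln2}{V(AK)-1}.
\end{equation}
For large $K$ we have $\phi(AK)\le G(AK)\le1/K$. So (\ref{beta}) gives
$\theta/\ln2=c_*/K+\bigo(K^{-2})$, with an absolute implied constant.

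\medskip\noindent\textbf{Part 3: counting.} For $J\ge1$ put $I=\lfloor\theta J\rfloor$. Let $F_J$ be the
set of all sums $\sum_{j=1}^Im_j2^{-\ell_j}$, where the $\ell_j$ and $m_j$ are integers with
\[ 0\le\ell_1\le\dots\le\ell_I\le J,\qquad\prod_{j\le I}(1+|m_j|)\le(50A)^I . \]
Since $\sum_{m\in\zz}(1+|m|)^{-2}<3$,
\[ \#F_J\le\binom{J+I}{I}\big(3(50A)^2\big)^I . \]
Let $E_J$ be the closed $J2^{-J}$-neighborhood of $F_J$. Let $E$ consist of $\limsup_JE_J$ and the dyadic
rationals. The covering bound gives
\[ \dim E\le\frac\theta{\ln2}\ln\big(7500\,eA^2(1+1/\theta)\big)
=\frac{c_*}K\big(\ln K+2\ln\ln K+\bigo(1)\big). \]

Take $J=\ell(S_i)$. By (\ref{ms}) and (\ref{few}), padding with zero terms, $y_i\in F_J$ for all large $i$.
Moreover, $\ex[(Y-Y_{S_i})^2\mid\fa_{S_i}]\le2K^2s_{S_i}\le8h_{S_i}^2$. By Chebyshev's inequality and
Borel--Cantelli, $|Y-y_i|\le(i+1)2^{-J}\le J2^{-J}$ for all large $i$. Hence $Y\in E$ a.s.
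\end{proof}

For $K$ near $1$ we instead make a lacunary series grow along the path. Such series are a familiar source
of near-extremal examples in conformal and quasiconformal distortion, see \cite{AIPP15}.

\begin{theorem}\label{small}
Let $0<c<2/\pi$. If $K>1$ is sufficiently close to $1$, there is a Borel set $E$ with
$\dim E\le1-ck^2$ and the following property. For any weights, the walk (\ref{coin}) has an adapted choice
of $\sigma_n\in\{1,K\}$ for which $Y\in E$ a.s.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/2)$. We first make some choices which do not depend on $K$. Let $\psi(u)=u^2e^{-u^2/2}$,
and for transcendental $b\in(1,2)$ put
\[ F(x)=\Big|\sum_{i\in\zz}\psi(b^i)\cos(b^ix)\Big| . \]
This is a uniformly almost periodic function. The numbers $b^i$ are rationally independent, so the mean
value of $F$ is $\ex|\sum_i\psi(b^i)\cos\Theta_i|$, with independent uniform angles $\Theta_i$. As
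$b\downarrow1$, the variance of this sum is
\[ \frac12\sum_i\psi(b^i)^2\sim\frac1{2\ln b}\int_0^\infty u^3e^{-u^2}du=\frac1{4\ln b}. \]
By the central limit theorem, the mean value of $F$ is asymptotic to $(2\pi\ln b)^{-1/2}$, which tends to
infinity. We can therefore fix $b$, and a real trigonometric polynomial $P\le F-2$ with real frequencies,
such that the constant term of $P$ is at least $P_*+1$, where
\[ P_*=(1-\eta)(2\pi\ln b)^{-1/2}. \]

\medskip\noindent\textbf{Part 1: the control.} Let $\lambda^2=(K^2+1)/2$, which we assume to be at most
$2$. Let $\kappa=(K^2-1)/(K^2+1)$, so that the two values of $\sigma_n^2$ are $\lambda^2(1\pm\kappa)$. Put
$t_n=\lambda^2s_n$ and
\[ \Phi(t,x)=\sum_{j\ge1}e^{-b^{2j}t/2}\cos(b^jx). \]
Then $\Phi_t=\frac12\Phi_{xx}$, and $\partial_x^i\Phi=\bigo(t^{-i/2})$ for $1\le i\le4$. Choose
$\sigma_n=K$ if $\Phi_{xx}(t_n,Y_n)\ge0$, and $\sigma_n=1$ otherwise. Taylor's formula at $(t_n,Y_n)$ gives
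\[ \Phi(t_{n+1},Y_{n+1})-\Phi(t_n,Y_n)
=w_{n+1}\sigma_n\varepsilon_{n+1}\Phi_x+\tfrac12\kappa\rho_n^2t_n|\Phi_{xx}|+\bigo(n^{-3/2}). \]
The first term on the right is a martingale increment of size $\bigo(n^{-1/2})$.

Let $n_j$ be the first $n$ with $t_n\le b^{-2j}$. Then $b^{2j}t_{n_j}\to1$ and $\ln n_j=\bigo(j)$. For
$n_j\le n<n_{j+1}$, the number $u=b^j\sqrt{t_n}$ lies in $(1/b,1]$, and
\[ -t_n\Phi_{xx}(t_n,x)=\sum_{i>-j}\psi(b^iu)\cos(b^{i+j}x). \]
The total variation of $\psi$ on $(0,\infty)$ is $4/e<2$. So for large $j$ we have
$t_n|\Phi_{xx}(t_n,x)|\ge F(b^jx)-2\ge P(b^jx)$. Hence a.s.
\begin{equation}\label{grow}
\Phi(t_{n_J},Y_{n_J})\ge\frac\kappa2\sum_{j<J}g_j-o(J),\qquad
g_j=\sum_{n_j\le n<n_{j+1}}\rho_n^2P(b^jY_n).
\end{equation}

\medskip\noindent\textbf{Part 2: averaging.} We have
$\ex_le^{\mathrm i\omega Y_{l+1}}=e^{\mathrm i\omega Y_l}\cos(\omega w_{l+1}\sigma_l)$ and
$|\cos x-\cos y|\le|x^2-y^2|/2$. By induction, for $n'\le n$,
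\[ |\ex_{n'}e^{\mathrm i\omega Y_n}|\le\prod_{n'<l\le n}|\cos(\omega w_l)|+\kappa\omega^2t_{n'}. \]
Let $\omega_0$ be a nonzero frequency of $P$, and let $q\ge1$ be an integer. Take $\omega=\omega_0b^j$,
$n'=n_{j-q}$ and $n_j\le n<n_{j+1}$. As $j\to\infty$ we have $\omega\sup_{l>n'}w_l\to0$, so the right side
is at most
\[ \exp\big(-\omega_0^2(b^{2q}-1)/4\big)+\kappa\omega_0^2b^{2q}+o(1). \]
Choose $q$ large and then $K$ close to $1$, depending only on $b$ and $P$. We get
$\ex_{n_{j-q}}P(b^jY_n)\ge P_*$ for all such $n$ and all large $j$.

Since $\sum_{n_j\le n<n_{j+1}}\rho_n^2\to2\ln b$, the $g_j$ are bounded and
$\ex_{n_{j-q}}g_j\ge2P_*\ln b-o(1)$. Also, $g_j$ is $\fa_{n_{j+1}}$-measurable. Apply the strong law along
each residue class modulo $q+1$. By (\ref{grow}), a.s.
\[ \liminf_J\frac1J\Phi(t_{n_J},Y_{n_J})\ge\kappa P_*\ln b=(1-\eta)\kappa\sqrt{\frac{\ln b}{2\pi}} . \]

With $\Sigma_J$ as in Lemma \ref{lac}, we have
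$\Phi(t_{n_J},Y_{n_J})-\Sigma_J(Y)=\bigo(1+b^J|Y-Y_{n_J}|)$. The variables $b^J(Y-Y_{n_J})$ are bounded in
$L_2$, so they are a.s.\ $o(J)$. Hence $Y$ a.s.\ belongs to the set of Lemma \ref{lac} with
$a=(1-2\eta)\kappa\sqrt{\ln b/(2\pi)}$. For $K$ close to $1$, this set has dimension at most
\[ 1-(1-\eta)(1-2\eta)^2\frac{\kappa^2}{2\pi}. \]
Since $\kappa=2k/(1+k^2)$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{On the application of Theorems \ref{big} and \ref{small} to algorithms and urns}
We now realize the walks in the three settings of Section \ref{prel}. This completes the proofs of
(\ref{main2}), (\ref{main3}) and (\ref{main4}).

\subsubsection{The case $\alpha=0$}
Let $f$ be continuous and nonincreasing, equal to $1$ on $[0,\frac18]$, to $0$ on $[\frac14,\frac34]$ and
to $-1$ on $[\frac78,1]$. Let $0<c\le1/(16K)$. Run the walk (\ref{coin}) with $w_n=c/n$, under the control
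of Theorem \ref{big} or \ref{small}. Define an algorithm by
\[ X_0=\tfrac12,\qquad U_n=\varepsilon_n,\qquad\gamma_n=c\,\sigma_{n-1}/n . \]
Its steps have length at most $1/8$, and never point outwards within $1/8$ of the boundary. So it stays in
$[0,1]$. It satisfies Definition \ref{def} with $c_u/c_l=K$, and hence (\ref{var}).

On the event $\{\sup_n|Y_n|<1/4\}$ we have $X_n=\frac12+Y_n$ for all $n$, so $W=\frac12+Y$ lies in
$I=(\frac14,\frac34)$. By Doob's inequality, this event has probability at least $1-27K^2c^2>0$.

\subsubsection{The case $0<\alpha<1/2$}
Let $0<c\le\alpha/(2K)$ and take
\[ f(x)=-\alpha(x-\tfrac12),\qquad X_0=p=\tfrac12,\qquad\gamma_n=1/n,\qquad
U_n=c\,\sigma_{n-1}\varepsilon_n . \]
By induction $|X_n-\frac12|\le\frac12$. We have $\hat\gamma_n=\alpha$, so (\ref{renl}) and (\ref{rate})
hold, and so does (\ref{var}). The process (\ref{Y}) is exactly the walk (\ref{coin}) with
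$w_n=c/(n\Pi_n)$. Under the control of either theorem, $W=Y/\Gamma(1-\alpha)$ a.s.\ lies in a dilate of $E$.

\subsubsection{The urn}
Let $m$ be large and $K=\sqrt m$. Start with $X_0=1/2$, and put
\[ a_n=\sigma_n^2\in\{1,m\},\qquad Y_n=X_n,\qquad s_n=\frac1{4T_n}. \]
Then $\rho_n^2=a_n/T_{n+1}$, and (\ref{cw1}) follows from (\ref{urn}). The ratio in (\ref{cw2}) equals
$4X_n(1-X_n)T_n/T_{n+1}$. So if $T_0>2m^2$, then (\ref{cw2}) holds as long as
$(X_n-\frac12)^2\le1/(8m)$.

If this inequality ever fails, continue $Y_n$ from that time with increments
$\pm\sigma_n\sqrt{s_n-s_{n+1}}$, with fair signs. The result is a controlled walk, and we apply Theorem
\ref{big} to it. Since $\ex(X_n-\frac12)^2\le ms_0$, Doob's inequality shows that failure has probability
at most $2m^2/T_0<1$. If there is no failure, then a.s.\ $\lim X_n\in E\cap(0,1)$.

\subsection{A note on estimates for single intervals}\label{note}
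Suppose that $\pr(|M|\le r)\le Cr^{\beta_0}$ for all $r>0$ and all laws in $\mk$. We check that
$\beta_0\le c_*/K+\bigo(K^{-2})$. So Lemma \ref{vl}(ii) is asymptotically optimal, and no uniform estimate
for single intervals gives the factor $\ln K$ in (\ref{main3}) through the mass distribution principle.

Let $\eta=z_0^2/(\beta K^2)=\bigo(1/K)$ and $\varphi=\phi^{1+\eta}$. With $\sigma=\sigma^*(z)$, Lemma
\ref{vl}(i) gives
\[ \sigma^2\varphi''+z\varphi'=(1+\eta)\beta\phi^{\eta-1}\big(\eta\beta\sigma^2V'^2-G\phi\big). \]
For $|z|>z_0$ the last bracket equals $G^2-G\phi\ge0$. Hence
$\sigma^2\varphi''+z\varphi'\ge-\beta'\varphi$ everywhere, where
\[ \beta'=(1+\eta)\beta/\phi(z_0)=c_*/K+\bigo(K^{-2}). \]
For $\delta\le1$, let $M_t$ be a weak solution of $dM_t=\sigma^*(M_t/\sqrt{1+\delta^2-t})\,dB_t$ with
$M_0=0$. The calculation in Lemma \ref{vl}(ii) now produces a submartingale, and gives
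$\ex\varphi(M_1/\delta)\ge(\delta/2)^{\beta'}$. Since $\varphi$ has Gaussian decay, the assumed estimate
gives $\ex\varphi(M_1/\delta)=\bigo(\delta^{\beta_0})$. Thus $\beta_0\le\beta'$.

\begin{rem}
The bounds (\ref{b1}) and, for $K\ge K_1$, (\ref{b2}) also hold for the sets charged by any law in $\mk$.
Indeed, take $Y_n=\int_0^{1-1/n}\sigma_t\,dB_t$ and $r_n=n^{-1/2}$. Part 1 of the proof of Theorem
\ref{low} then holds by scaling, and Parts 2 and 3 are unchanged. This covers the law at a fixed time of
any solution of $dX_t=\sigma(t,X_t)\,dB_t$ with a given starting point and measurable $\sigma\in[1,K]$.
\end{rem}

\begin{rem}
We have not found the exact value of $d_\alpha(K)$ for any $K>1$. By (\ref{main1}) and (\ref{main2}), all
limit points of $(1-d_\alpha(K))/k^2$ as $K\to1$ lie in $[2/\pi,1]$. We have not shown that there is only
one.
\end{rem}

\end{document}
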